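\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Near-Linear Rollout Complexity for Sequential Black-box Convex Optimization under Unknown Time-Invariant Affine Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential black-box optimization chooses $K$ inputs in $\R^d$ to minimize a cost accumulated along unknown transition dynamics. When the cumulative cost is convex, the best known high-accuracy methods ignore the dynamics and use $\tilde O(K^2d^2)$ rollouts. We show that a number nearly linear in $K$ suffices when the dynamics are affine and time-invariant. The algorithm knows a bound $m$ on the state dimension and observes one exact number per rollout, the total cost. It sees no states and no stage costs. If the total cost is convex and Lipschitz, it reaches relative accuracy $\varepsilon$ with high probability, in polynomial time, from $K\cdot\mathrm{poly}(d,m,\log K)\log(1/\varepsilon)$ rollouts. The dependence on $K$ is optimal up to logarithmic factors, although the polynomial has a large degree. The proof rests on a second result: a convex Lipschitz function of $n$ variables whose interaction graph has a given tree decomposition of width $w$ can be minimized with $n\cdot\mathrm{poly}(w,\log n)\log(1/\varepsilon)$ evaluations. Neither result assumes smoothness or convexity of the individual terms.
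\end{abstract}

\section{Introduction}

Many black-box objectives come from a sequential process: inputs are applied one after another, a state evolves, and costs accumulate. Motivated by targeted generation with diffusion models, \citet{lyu} formulated this as sequential black-box optimization under unknown transition dynamics. They argued that an optimizer should exploit the sequential structure. For convex Lipschitz stage scores, they proved that their covariance-adaptive method CASBO has error $O(d^2K^4/\sqrt T)$ after $T$ iterations, where $K$ is the horizon and $d$ is the input dimension.

That guarantee does not show that the structure helps. A general convex function of $n=Kd$ variables can already be minimized with $\tilde O(n^2)$ evaluations, where $\tilde O$ hides logarithms of the dimension and the accuracy \citep{protasov,lsv}. Near-quadratic lower bounds have recently been proved for unstructured problems \citep{kerger,vempala}. The question is thus whether a low-dimensional state, which the optimizer never sees, can bring the cost below quadratic.

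Existing methods do not settle this even when the dynamics are known. A cutting-plane method uses about $n$ gradients, and each costs $n$ rollouts. \citet{dong22} minimize a sum of low-dimensional terms with nearly linearly many queries, but every term must be convex and must have its own oracle. The total cost does not determine the terms, because any function of a shared state can be moved from one stage to the next. The terms that one can extract from the total are in general nonconvex.

In this paper, we remove the quadratic dependence on the horizon for time-invariant affine dynamics. We maintain gradients at a family of probe trajectories that can be spliced together, and we change the probes on only one time interval per step. A covariance-adaptive rule selects the interval, and a potential function bounds the total length of all changed intervals. Our contributions are the following. All of them assume exact evaluations and an objective that is convex and Lipschitz on the whole space.
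\begin{itemize}
\item For unknown time-invariant affine dynamics with a hidden state of dimension at most $m$, we prove that $K\cdot\mathrm{poly}(d,m,\log K)\log(1/\varepsilon)$ evaluations of the total cost suffice (Theorem~\ref{thm:main}). The same holds for known time-varying affine dynamics. To our knowledge, these are the first bounds for this feedback that are subquadratic in $K$ and logarithmic in the accuracy. A standard argument shows that $\Omega(Kd)$ evaluations are necessary (Proposition~\ref{prop:lower}).
\item For objectives with a known elimination tree of height $h$, we prove that $n\cdot\mathrm{poly}(h)\log(n/\varepsilon)$ evaluations suffice (Theorem~\ref{thm:tree}). This covers interaction graphs of small treewidth.
\item Our algorithm checks its own structural model. With a wrong tree, it either succeeds anyway or returns a point where the model fails. We show that $O(m\log K)$ such points reveal all that is needed about the dynamics.
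\end{itemize}

\section{Notation and Symbols}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\ip{\cdot}{\cdot}$ for the entrywise inner product. The vectors $e_1,e_2,\dots$ form the standard basis, and $t_+=\max\{t,0\}$.

A \emph{tree} has nodes $0,1,\dots,n$ and root $0$. Node $j$ has parent $p(j)$, root path $P_j$ (containing $0$ and $j$), subtree $T_j$ (containing $j$), and weight $w_j=|T_j|$. The tree has \emph{height at most $h$} if $|P_j|\le h$ for all $j$, and we take $h\ge2$. Then
\begin{equation}\label{eq:weights}
\sum\nolimits_{k\in T_j}w_k\le hw_j,\qquad \sum\nolimits_{j\ge1}w_j\le hn .
\end{equation}
Nodes $1,\dots,n$ index the coordinates of $\R^n$. We give points an extra coordinate $x_0=1$, and we give directions and gradients an extra coordinate $0$. An affine function is thereby identified with a vector in $\R^{n+1}$. The restriction of $x$ to $P_j$ is $x_{P_j}$, and the same notation selects rows of a matrix.

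A function is \emph{tree-additive} if it has the form $\sum_jf_j(z_{P_j})$ with arbitrary $f_j$. A vector field is tree-additive if $g(z)=\sum_{j\ge1}g_j(z_{P_j})$, where $g_j$ is supported on $P_j\setminus\{0\}$. One evaluation of one $g_j$ is a \emph{lookup}. The \emph{cut} at $z$ is the affine function $\ell_z(x)=\ip{g(z)}{x-z}$.

\section{Approach}

\subsection{Tree Model of a Sequential Objective}\label{sec:model}

For inputs $\bar\bx=(\bx_1,\dots,\bx_K)\in\R^{n}$, $n=Kd$, and a fixed initial state $\by_0$, we minimize
\begin{equation}\label{eq:problem}
F(\bar\bx)=\sum\nolimits_{k=1}^Kc_k(\by_{k-1},\bx_k),\qquad \by_k=A\by_{k-1}+B\bx_k+\boldsymbol b_k\in\R^m .
\end{equation}
A \emph{rollout} submits $\bar\bx$ and returns $F(\bar\bx)$. By appending stages of zero cost, we may assume that $K=2^q$.

Given a tree, let $F_j(z_{P_j})$ be the value of $F$ at the point that agrees with $z$ on $P_j$ and is zero elsewhere. The \emph{tree model} of $F$ is
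\begin{equation}\label{eq:model}
\tilde F(z)=F(0)+\sum\nolimits_{j\ge1}\big[F_j(z_{P_j})-F_{p(j)}(z_{P_{p(j)}})\big].
\end{equation}
Each term costs two evaluations. If $F$ is tree-additive then $\tilde F=F$, since the contribution of each $f_i$ telescopes along $P_i$.

For problem~(\ref{eq:problem}) we build the tree from lists $\mathcal L_0,\dots,\mathcal L_{q-1}$. The list $\mathcal L_l$ holds at most $m$ vectors in $\R^{2^ld}$. They describe what has been learned about the effect of $2^l$ consecutive inputs on the state. For a dyadic interval $J\subseteq\{1,\dots,K\}$, let $\mathcal S_J$ consist of the input sequences supported on $J$ whose restriction to each dyadic $I\supseteq J$ of length $2^l<K$ is orthogonal to $\mathcal L_l$. This imposes at most $mq$ equations. If $J$ has halves $J_1,J_2$, then $\mathcal S_{J_1}\oplus\mathcal S_{J_2}\subseteq\mathcal S_J$. Let $\mathcal W_J$ be its orthogonal complement in $\mathcal S_J$, so that $\dim\mathcal W_J\le2mq$. If $|J|=1$, let $\mathcal W_J=\mathcal S_J$.

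The spaces $\mathcal W_J$ decompose $\R^n$ orthogonally, and we use orthonormal bases of them as coordinates. We arrange the coordinates of each $\mathcal W_J$ in a chain. This chain hangs below the last coordinate of the nearest larger interval with a nonzero space, or below node $0$ if there is none. The tree has height at most
\begin{equation}\label{eq:height}
h=1+d+2mq^2 .
\end{equation}

\subsection{Covariance-Adaptive Probes}\label{sec:probes}

The inner algorithm works with an arbitrary tree-additive field $g$, which will later be a finite-difference gradient of $\tilde F$. Its constants are
\[
\lambda=\frac1{4h+2},\qquad \zeta=\frac1{3200h^7},\qquad \beta=\frac1{10^4h^8},\qquad \eta=\frac{\beta}{104h^5}.
\]
Each node holds an invertible $|P_j|\times|P_j|$ matrix $M_j$, with $M_0=1$. It plays the role of an inverse square root of a search covariance on the root path. For a point $x$, define
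\[
a_j=M_jx_{P_j},\qquad \phi_j=a_j/\|a_j\|,\qquad u_{ji}=a_j\phi_i^\top\ \ (i\in P_j),\qquad u_j=[u_{ji}]_{i\in P_j}.
\]
Node $j$ also holds a \emph{forecast} $C_j=[C_{ji}]_{i\in P_j}$ of the block row $u_j$ at the unknown solution, always with $C_{jj}=I$. A superscript $\circ$ deletes the block $i=j$. For $i\in P_j$, define $E_{ij}$ by $E_{ij}M_jy_{P_j}=M_iy_{P_i}$ for all $y\in\R^{n+1}$, and put $E_j=E_{p(j)j}$. The parameters are \emph{admissible} if the following hold for all $j\ge1$:
\begin{itemize}
\item[(C1)] $\|C_j^\circ\|_F\le2h^2$;
\item[(C2)] $\|M_j^{-1}\|\le4h$, and $\|E_{ij}\|\le2h$ for all $i\in P_j$;
\item[(C3)] $\|E_jC_j^\circ-C_{p(j)}\|_F\le\zeta$.
\end{itemize}
From admissible parameters, Lemma~\ref{lem:frame} constructs a center $\mu$ and matrices $V_i$, $i\ge1$. Each $V_i$ has $|P_i|$ columns, all supported on $T_i$. The \emph{probes} are $v_{ib}=\lambda V_ie_b$. Probes with the same pair $(|P_i|,b)$ form a \emph{class}, so there are at most $h^2$ classes. A \emph{splice} is a sum $v=\sum_is_iv_{ib}$ over one class, with $s_i\in\{-1,0,1\}$.

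Put $D(v)=g(\mu+v)-g(\mu)$. A root path meets at most one subtree of a class. Hence
\begin{equation}\label{eq:splice}
D(v)=\sum\nolimits_iD(s_iv_{ib}),\qquad \ell_{\mu+v}-\ell_\mu=\sum\nolimits_i(\ell_{\mu+s_iv_{ib}}-\ell_\mu),
\end{equation}
and the $i$th summands are supported on $P_i\cup T_i$. Thus $1+2h^2$ lookups per node determine the cuts at all splices. With maxima over splices, define
\begin{equation}\label{eq:WX}
W=\max_v\ip{D(v)-g(\mu)}{v}\ge0,\qquad X=\max_{v,v'}\max\{\ip{D(v)}{v'},\ip{g(\mu)}{v'}\}.
\end{equation}
Both can be computed in polynomial time. For two fixed classes, try the three values of $s_i$ at each node of the shallower class, and optimize the deeper nodes below it separately. Let $\sum_iv_i^*$ attain $W$, where $v_i^*=s_iv_{ib}$, and set
\begin{equation}\label{eq:H}
\Gamma_i=\ell_{\mu+v_i^*}-\ell_\mu,\qquad H(x)=\ell_\mu(x)+\sum\nolimits_i\Gamma_i(x)_+ .
\end{equation}
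By Eq.~(\ref{eq:splice}), $H$ is a maximum of cuts.

\subsection{Closed-form Update Rule}

Let $\Lambda=(\Lambda_j)_{j\ge1}$ be a nonzero array shaped like the forecasts, and put $|\Lambda|=\sum_j\|\Lambda_j\|_F$. We call $\Lambda$ a \emph{witness for $x$} if
\[
\ip{\Lambda}{u(x)-C}\ge\beta|\Lambda| .
\]
Appendix~\ref{app:derivation} derives one array from any failed admissibility condition, and another from $H$. Each is a witness for all candidate solutions that remain.

Changing node $j$ forces new lookups throughout $T_j$. We therefore delay the change until it is worth this cost. Each node keeps an accumulator $S_j$ and a load $\tau_j\in[0,1]$. Given $\Lambda$, let $j^*$ attain $t=\min_{j:\Lambda_j\ne0}w_j(1-\tau_j)/\|\Lambda_j\|_F$. For all $j\ge1$, set
\begin{equation}\label{eq:accumulate}
S_j\leftarrow S_j+t\Lambda_j/w_j,\qquad \tau_j\leftarrow\tau_j+t\|\Lambda_j\|_F/w_j .
\end{equation}
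Now $\tau_{j^*}=1$, and $\|S_j\|_F\le\tau_j\le1$ for all $j$. For $k\in T_{j^*}$ only, set
\begin{equation}\label{eq:flush}
M_k\leftarrow(1-25h^3\eta^3)(I-\eta^2S_{kk})M_k,\quad C_k^\circ\leftarrow C_k^\circ+\eta S_k^\circ,\quad S_k\leftarrow0,\quad\tau_k\leftarrow0 .
\end{equation}
Algorithm~\ref{alg:inner} collects these steps.

\begin{algorithm}[t]
\caption{Covariance adaptation on a tree}\label{alg:inner}
\begin{algorithmic}[1]
\STATE {\bf Input:} A tree-additive field $g$ and a tolerance $\gamma\in(0,1)$. All lookups are cached.
\STATE {\bf Initialization:} $M_j=I$, $C_j^\circ=0$, $S_j=0$, $\tau_j=0$ for all $j\ge1$, and $\hat H=-\infty$.
\LOOP
\IF{the parameters are not admissible}
\STATE Take $\Lambda$ from Lemma~\ref{lem:violated}, using the first of (C1), (C2), (C3) that fails at some node.
\ELSE
\STATE Compute $\mu$, the probes, $W$, $X$ and $H$.
\STATE If $X>4(W+\gamma)$, return $\{\mu,\mu\pm v,\mu\pm v'\}$, where $v,v'$ attain $X$.\label{line:cycle}
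\STATE Set $\hat H\leftarrow\max\{\hat H,H\}$. Solve the linear program $\min_{[-1,1]^n}\hat H$ to duality gap $\gamma$.
\STATE If the primal value is at least $-\gamma$, return the points of the dual certificate (Theorem~\ref{thm:core}).\label{line:cert}
\STATE Take $\Lambda$ from Lemma~\ref{lem:witness}.
\ENDIF
\STATE Update by Eq.~(\ref{eq:accumulate}) and Eq.~(\ref{eq:flush}).
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}

Algorithm~\ref{alg:outer} is the full method. It starts with empty lists, that is, with the guess that the stages do not interact. It revises the guess only when a run of Algorithm~\ref{alg:inner} cannot be verified.

\begin{algorithm}[t]
\caption{Sequential optimization under unknown dynamics}\label{alg:outer}
\begin{algorithmic}[1]
\STATE {\bf Initialization:} $\mathcal L_l=\emptyset$ for $0\le l<q$.
\FOR{at most $mq+1$ rounds}
\STATE Build the coordinates and the tree of Section~\ref{sec:model}.
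\STATE Run Algorithm~\ref{alg:inner} on a finite-difference gradient of $\tilde F$, and test the returned points against $F$ (Theorem~\ref{thm:certify}).
\STATE If all tests pass, output the returned point with the smallest value of $F$.
\STATE Otherwise add the vector from Theorem~\ref{thm:discover} to its list. Abort if the list exceeds $m$ vectors.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We use two assumptions. Running time counts real arithmetic, with singular value decompositions as a primitive.

\begin{assumption}\label{as:convex}
$F:\R^n\to\R$ is convex and $L$-Lipschitz, and it can be evaluated exactly at any point. The algorithm is given $L$, a radius $R$, an accuracy $\varepsilon\in(0,LR)$ and a failure probability $\delta\in(0,1)$.
\end{assumption}

\begin{assumption}\label{as:dynamics}
$F$ has the form~(\ref{eq:problem}). The algorithm knows $K,d,m$. It does not know $A$, $B$, $\by_0$, the offsets $\boldsymbol b_k$ or the functions $c_k$, all of which are arbitrary.
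\end{assumption}

An \emph{$\varepsilon$-solution} is a point $\hat x\in\R^n$ with $F(\hat x)\le\min_{\|x\|\le R}F(x)+\varepsilon$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:convex} and~\ref{as:dynamics}, Algorithm~\ref{alg:outer} returns an $\varepsilon$-solution with probability at least $1-\delta$. It uses
\[
K\,(d+m+\log K)^{O(1)}\,\log\frac{2LR}{\varepsilon\delta}
\]
rollouts, and time polynomial in this number. The same bounds can be achieved when $A,B$ are replaced by known time-varying matrices $A_k,B_k$.
\end{theorem}

\begin{theorem}\label{thm:tree}
Suppose that Assumption~\ref{as:convex} holds and that $F$ is tree-additive for a given tree of height at most $h$. Then an $\varepsilon$-solution can be found with probability at least $1-\delta$, in polynomial time, from
\[
O\Big(n\,h^{39}\log\frac{nhLR}{\varepsilon\delta}\Big)
\]
evaluations of $F$.
\end{theorem}

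\begin{proposition}\label{prop:lower}
Let $n=Kd\ge100$, $R=1$, $L=3\sqrt n$ and $\varepsilon=1/32$. Every randomized algorithm with at most $n/2$ rollouts fails with probability at least $4/5$ on some instance satisfying Assumptions~\ref{as:convex} and~\ref{as:dynamics}.
\end{proposition}

The proofs are in Appendix~\ref{app:proofs}.

\textbf{Remark:} Join two variables when they occur in a common term of $F$. A tree decomposition of this graph of width $w\ge1$ yields a tree of height $O(w\log n)$ in which every clique lies on a root path \citep{bghk}. Theorem~\ref{thm:tree} then gives the treewidth bound stated in the abstract.

\textbf{Remark:} Theorem~\ref{thm:main} needs no stability, controllability or observability condition on the dynamics. When $d$ and $m$ are polylogarithmic in $K$, the whole optimization costs as much as polylogarithmically many finite-difference gradients per digit of accuracy. The theorem covers the transition model $\by_k=Q(\by_{k-1},\bx_k)$ of \citet{lyu}, under their assumptions, whenever $Q$ is affine. Their slower guarantee also holds for nonlinear $Q$.

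\section{Conclusion and Future Work}

Hidden time-invariant affine dynamics reduce the rollout complexity of convex black-box optimization from quadratic to nearly linear in the horizon, even when only the total cost is observed. This is a complexity result. We have not optimized the exponent of $h$, and the finite differences use very small steps, so the algorithm is not practical as stated and is not designed for noise. We do not know whether a near-linear bound holds for unknown dynamics that vary arbitrarily with time, or for hidden nonlinear dynamics such as those of a diffusion sampler.

\appendix
\section*{Appendix}

\section{Derivation of the Update Rule}\label{app:derivation}

We repeatedly use $\tr u_{jj}=\|a_j\|$ and $\|u_j\|_F\le\sqrt h\,\|a_j\|$. Blocks of $\Lambda$ that are not specified are zero. Since $u_0=C_0=1$, any entry of $\Lambda$ at node $0$ may be discarded.

\begin{lemma}\label{lem:violated}
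If the parameters are not admissible, one can compute an array that is a witness for every $x\in[-2,2]^n$.
\end{lemma}
\begin{proof}
If (C1) fails at $j$, take $\Lambda_j^\circ=-C_j^\circ/\|C_j^\circ\|_F$ and $\Lambda_{jj}=\sqrt h\,I$. Then $\ip{\Lambda}{u}\ge0$, $\ip{\Lambda}{C}\le h^{3/2}-2h^2\le-h^2$, and $|\Lambda|\le h^2$.

If $\|M_j^{-1}\|>4h$, choose a unit vector $e$ with $\|M_j^\top e\|<1/(4h)$. Then $e^\top u_{jj}e\le|e^\top a_j|\le1/2$, and we take $\Lambda_{jj}=-ee^\top$. If $\|E_{ij}\|>2h$, let $e$ be a top right singular vector of $E_{ij}$. Since $a_i=E_{ij}a_j$, we have $e^\top u_{jj}e\le|e^\top a_j|\le\tr u_{ii}/(2h)$. We take $\Lambda_{jj}=-ee^\top$ and $\Lambda_{ii}=I/(2h)$. In both cases $\ip{\Lambda}{u-C}\ge1/2$ and $|\Lambda|\le2$.

If (C2) holds and (C3) fails at $j$, let $N$ be $C_{p(j)}-E_jC_j^\circ$ divided by its Frobenius norm. Take $\Lambda_j^\circ=E_j^\top N$ and $\Lambda_{p(j)}=-N$. The identity $E_ju_j^\circ=u_{p(j)}$ gives $\ip{\Lambda}{u-C}>\zeta$, while $|\Lambda|\le3h$.
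\end{proof}

\begin{lemma}\label{lem:frame}
Given admissible parameters, one can compute arrays $\hat C_j$ and matrices $U_i$ with rows indexed by $P_i\cup T_i$, with the following properties. Put $\mu=U_0$. For $i\ge1$, put $V_i=U_i-U_{p(i)}E_i$ on $P_i\cup T_i$ and $V_i=0$ elsewhere.
\begin{itemize}
\item[(a)] $\|\hat C_j-C_j\|_F\le1/(400h^4)$, and $M_j(U_i)_{P_j}=\hat C_{ji}$ for $j\in T_i$.
\item[(b)] $V_i$ is supported on $T_i$. For all $i\ge0$ and $y\in\R^{n+1}$, the following hold on $P_i\cup T_i$:
\begin{equation}\label{eq:expand}
y=U_iM_iy_{P_i}+\sum_{j\in T_i\setminus\{i\}}V_jM_jy_{P_j},\qquad U_i=\mu E_{0i}+\sum_{j\in P_i\setminus\{0\}}V_jE_{ji}.
\end{equation}
\item[(c)] The restrictions of $\mu$ and of the probes to $P_j$ depend only on the parameters of nodes in $P_j$. Every splice $v$ satisfies $\|\mu+v\|_\infty\le18h^3$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $p=p(j)$. The matrix $C_p$ contains an identity block. By (C3), $E_jC_j^\circ$ therefore has full row rank and smallest singular value at least $1/2$. Using its pseudoinverse, define
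\[
N_j=(E_jC_j^\circ)^\dagger(C_p-E_jC_j^\circ),\qquad Y_0=1,\qquad Y_j=\mathrm{diag}\big((I+N_j)Y_p,\,I\big),\qquad \hat C_j=C_jY_j .
\]
Then $\|N_j\|\le2\zeta$ and $\|Y_j-I\|\le(1+2\zeta)^h-1\le4h\zeta$. By (C1), $\|\hat C_j-C_j\|_F\le8h^3\zeta=1/(400h^4)$. Moreover, $\hat C_{jj}=I$ and $E_j\hat C_j^\circ=C_pY_p=\hat C_p$. The last identity says that the matrices $M_j^{-1}\hat C_{ji}$, $j\in T_i$, agree on their common rows. They define $U_i$, which proves (a).

We have $(U_i)_{P_i}=M_i^{-1}$. Hence $\mu_0=1$, and $V_i$ vanishes on $P_{p(i)}$. The first identity in Eq.~(\ref{eq:expand}) is now clear on $P_i$. At a coordinate $k\in T_i$, its right side telescopes along $P_k$ to $(U_kM_ky_{P_k})_k=y_k$. The second identity telescopes along $P_i$, since $E_jE_{ji}=E_{p(j)i}$.

The array $\hat C_j$ depends only on the parameters along $P_j$, which gives the first claim in (c). Rows of $U_i$ have norm at most $4h\cdot3h^2$. Rows of $\lambda V_i$ have norm at most $\lambda(1+2h)12h^3=6h^3$.
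\end{proof}

The next lemma is the main step. We bound $H$ from below by mixing its cuts with weights that depend on $x$. The resulting expression is linear in $u(x)$, and its forecast exceeds zero by $W/2$.

\begin{lemma}\label{lem:witness}
Suppose that the parameters are admissible and $X\le4(W+\gamma)$. Then one can compute an array that is a witness for every $x$ with $H(x)\le-\gamma/2$.
\end{lemma}
\begin{proof}
The index $i$ runs over the nodes of the class in Eq.~(\ref{eq:H}). Define $\omega_i$ and its coefficients $o_{ik}$ by
\[
\omega_i(x)=\tfrac12\phi_0+\lambda s_i\big(\ip{e_b}{\phi_i}-\ip{E_ie_b}{\phi_{p(i)}}\big)=\sum\nolimits_{k\in P_i}\ip{o_{ik}}{\phi_k}.
\]
Since $\phi_0=1$ and $\lambda(1+2h)=1/2$, we have $0\le\omega_i\le1$ and $\sum_k\|o_{ik}\|\le1$. Also $\sum_kU_ko_{ik}=\mu/2+v_i^*$ on $P_i\cup T_i$.

Put $D_i=D(v_i^*)$, so that $\Gamma_i(x)=\ip{D_i}{x-\mu-v_i^*}-\ip{g(\mu)}{v_i^*}$. The vector $\Gamma_i$ is supported on $P_i\cup T_i$, and $\ell_\mu(\mu)=0$. So Eq.~(\ref{eq:expand}) gives, for all $y\in\R^{n+1}$,
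\begin{equation}\label{eq:coeff}
\Gamma_i(y)=\sum_{j\in T_i}\ip{\theta_{ij}}{M_jy_{P_j}},\qquad \ell_\mu(y)=\sum_{j\ge1}\ip{V_j^\top g(\mu)}{M_jy_{P_j}},
\end{equation}
where $\theta_{ii}=U_i^\top\Gamma_i$ and $\theta_{ij}=V_j^\top D_i$ for $j\ne i$. Form an array $\Theta$ by adding $V_j^\top g(\mu)$ to block $(j,0)$ for every $j\ge1$, and adding $\theta_{ij}o_{ik}^\top$ to block $(j,k)$ for every $i$, $j\in T_i$ and $k\in P_i$. Apply Eq.~(\ref{eq:coeff}) first to $y=x$, and then to the columns of the $U_k$ with Lemma~\ref{lem:frame}(a). We obtain
\[
\ip{\Theta}{u(x)}=\ell_\mu(x)+\sum_i\omega_i(x)\Gamma_i(x)\le H(x),\qquad
\ip{\Theta}{\hat C}=\frac12\sum_i\Gamma_i(\mu+2v_i^*)=\frac W2 .
\]
Thus $\ip{-\Theta}{u(x)-\hat C}\ge(W+\gamma)/2$ whenever $H(x)\le-\gamma/2$. In particular, $\Theta\ne0$ if such an $x$ exists.

It remains to bound $|\Theta|$. For any class $\mathcal C$ of probes, we claim that
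\[
\sum_{v\in\mathcal C}|\ip{g(\mu)}{v}|\le X,\qquad \sum_i\sum_{v\in\mathcal C}|\ip{D_i}{v}|\le2X .
\]
The first bound follows by choosing signs in Eq.~(\ref{eq:WX}). For the second, note that $\ip{D_i}{v_{jb'}}=0$ unless $j\in P_i\cup T_i$. If $\mathcal C$ is at least as deep as the nodes $i$, each $v\in\mathcal C$ meets at most one $D_i$, and we again choose signs. Otherwise each $D_i$ meets at most one $v\in\mathcal C$. Put $v'=\sum_{v\in\mathcal C}v$, and split the indices $i$ by the sign of $\ip{D_i}{v'}$. By Eq.~(\ref{eq:splice}), each part contributes at most $X$.

The claim implies $\sum_i|\Gamma_i(\mu)|\le3X$. By (C2) and the second identity in Eq.~(\ref{eq:expand}),
\begin{align*}
|\Theta|&\le\sum_j\|V_j^\top g(\mu)\|_1+2h\sum_i|\Gamma_i(\mu)|+2h\sum_{i,j}\|V_j^\top D_i\|_1\\
&\le\Big(\frac{h^2(1+4h)}{\lambda}+6h\Big)X\le24h^4X\le96h^4(W+\gamma).
\end{align*}
Together with Lemma~\ref{lem:frame}(a), this gives $\ip{-\Theta}{u(x)-C}\ge(\frac1{192}-\frac1{400})h^{-4}|\Theta|\ge\beta|\Theta|$. Take $\Lambda=-\Theta$.
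\end{proof}

\section{Technical Lemmas}

For a point $x$, define the potential $\Psi(x)=\sum_{k\ge1}w_k\Psi_k(x)$, where
\[
\Psi_k=\|a_k\|-\log|\det M_k|+\eta\big(\tfrac12\|C_k^\circ\|_F^2-\ip{C_k^\circ}{u_k^\circ}\big)-\eta^2\ip{S_k}{u_k-C_k}+\eta^2\beta\tau_k .
\]

\begin{lemma}\label{lem:potential}
The following hold throughout Algorithm~\ref{alg:inner}.
\begin{itemize}
\item[(a)] $\|C_k^\circ\|_F\le3h^2$ for all $k\ge1$.
\item[(b)] An update with a witness for $x$ decreases $\Psi(x)$ by at least $\eta^2\beta w_{j^*}/2$.
\item[(c)] If $x$ is uniform on $x^*+\{\pm\gamma/2\}^n$ for any point $x^*$, then $\mathbb E\Psi_k(x)\ge-h\log(4h/\gamma)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Eq.~(\ref{eq:flush}) moves $C_k^\circ$ by at most $\eta$ and empties $S_k$. Suppose that the norm then exceeds $2h^2$. Until node $k$ next changes, only witnesses for (C1) are used. Those that involve $k$ add a nonpositive multiple of $C_k^\circ$ to $S_k^\circ$. So the next change does not increase the norm.

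(b) Eq.~(\ref{eq:accumulate}) changes $\Psi$ by $-\eta^2t(\ip{\Lambda}{u-C}-\beta|\Lambda|)\le0$. Eq.~(\ref{eq:flush}) affects $\Psi_k$ only for $k\in T_{j^*}$. Fix such a $k$, put $\rho=\|a_k\|$ and $\iota=25h^3\eta^3\le\eta^2$, and mark new values by primes. The vector $y=(I-\eta^2S_{kk})a_k$ satisfies $\rho/2\le\|y\|\le(\rho+\|y\|^2/\rho)/2$. This and the power series of the logarithm give
\begin{align*}
\|a_k'\|-\rho&\le-\eta^2\ip{S_{kk}}{u_{kk}}+(\eta^4-\iota)\rho/2,\\
\log|\det M_k|-\log|\det M_k'|&\le\eta^2\tr S_{kk}+\eta^4+2h\iota .
\end{align*}
Next, $\|a_k'-a_k\|\le2\eta^2\rho$, and $\|\phi_i'-\phi_i\|\le2\eta^2$ for every $i$. Hence $u_k^\circ$ moves by at most $4\sqrt h\,\eta^2\rho$. By (a), the third term of $\Psi_k$ increases by at most
\[
-\eta^2\ip{S_k^\circ}{u_k^\circ-C_k^\circ}+\eta^3/2+12h^{5/2}\eta^3\rho .
\]
In these three bounds, the terms of order $\eta^2$ sum to $-\eta^2\ip{S_k}{u_k-C_k}$. This is exactly the term of $\Psi_k$ that disappears when $S_k$ is emptied. The remaining multiples of $\rho$ have a nonpositive sum by the choice of $\iota$. Therefore $\Psi_k'-\Psi_k\le-\eta^2\beta\tau_k+52h^4\eta^3$. Since $\tau_{j^*}=1$, Eq.~(\ref{eq:weights}) yields
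\[
\Psi'-\Psi\le(-\eta^2\beta+52h^5\eta^3)w_{j^*}=-\eta^2\beta w_{j^*}/2 .
\]

(c) By (a), $\Psi_k\ge\|a_k\|/2-\log|\det M_k|-1$. Let $\bar\rho=\mathbb E\|a_k\|$. By Jensen's inequality, $\|M_kx^*_{P_k}\|\le\bar\rho$, and every column of $M_k$ other than column $0$ has norm at most $2\bar\rho/\gamma$. Replacing column $0$ by $M_kx^*_{P_k}$ preserves the determinant. Hadamard's inequality gives $|\det M_k|\le(2\bar\rho/\gamma)^{|P_k|}$. The resulting lower bound is smallest at $\bar\rho=2|P_k|$, which proves (c).
\end{proof}

Let $\nabla_sf$ be the forward-difference gradient with step $s$. A point $z$ is \emph{$(s,\nu)$-flat} for $f$ if $f(z+se_k)+f(z-se_k)-2f(z)\le s\nu$ for every $k$. The next lemma is a form of the random-shift argument of \citet{lsv}.

\begin{lemma}\label{lem:flat}
Let $f:\R^N\to\R$ be convex and $1$-Lipschitz.
\begin{itemize}
\item[(a)] A uniform point in a cube of side $r$ fails to be $(s,\nu)$-flat with probability at most $2Ns/(r\nu)$.
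\item[(b)] At a flat point $z$, every subgradient is within $\nu$ of $\nabla_sf(z)$ in the maximum norm. Moreover, $|f(z+se)-f(z)-s\ip{\nabla_sf(z)}{e}|\le s\nu$ whenever $\|e\|_1\le1$.
\end{itemize}
\end{lemma}
\begin{proof}
Along a coordinate line, the second difference is nonnegative. Its integral is $s^2$ times the total variation of the slope, and so is at most $2s^2$. Markov's inequality gives (a). Each coordinate of a subgradient lies between the backward and forward difference quotients. This gives the first claim in (b) and the lower estimate on $f(z+se)$. The upper estimate holds because $z+se$ is a convex combination of $z$ and the points $z\pm se_k$.
\end{proof}

\section{Proofs of the Main Results}\label{app:proofs}

The proof has three parts. Theorem~\ref{thm:core} analyzes Algorithm~\ref{alg:inner} without any convexity. Theorem~\ref{thm:certify} applies it to a convex function whose tree model may be wrong. Theorem~\ref{thm:discover} turns an error of the model into information about the dynamics.

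\begin{theorem}\label{thm:core}
Let $g$ be tree-additive with $\|g(z)\|_1\le1$ for all $z$. Algorithm~\ref{alg:inner} runs in polynomial time and makes $O(nh^{38}\log(h/\gamma))$ lookups, all at points of $\mathcal B=[-18h^3,18h^3]^n$. It returns a set $\mathcal Z\subset\mathcal B$ of at most $n+5$ points, at which $g$ is known, such that one of the following holds:
\begin{itemize}
\item[(a)] $\max_{z\in\mathcal Z}\ell_z(x)\ge-2\gamma$ for every $x\in[-1,1]^n$;
\item[(b)] some $z,z',z''\in\mathcal Z$ satisfy $\ell_z(z')+\ell_{z'}(z'')+\ell_{z''}(z)>\gamma$.
\end{itemize}
\end{theorem}
\begin{proof}
Suppose that the algorithm stops in line~\ref{line:cycle} and that (b) fails. Put $\kappa(v)=\ip{D(v)}{v}$. The cycle $\mu,\mu+v,\mu+v'$ gives $\ip{D(v)}{v'}\le\kappa(v)+\kappa(v')+\gamma$. Cycles that repeat $\mu$ give $\kappa(\pm v),\kappa(\pm v')\ge-\gamma$. The definition of $W$ gives $\kappa(v)+\kappa(-v)\le2W$, so $\kappa(v)\le2W+\gamma$, and likewise for $v'$. Hence $\ip{D(v)}{v'}\le4W+3\gamma$. Also $\ip{g(\mu)}{v'}\le W-\kappa(-v')\le W+\gamma$. This contradicts $X>4(W+\gamma)$.

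Suppose that it stops in line~\ref{line:cert}. The linear program has one auxiliary variable for each positive part in $\hat H$. Its dual solution is a convex combination of functions $\ell_\mu+\sum_i\omega_i\Gamma_i$ from past iterations, with constants $\omega_i\in[0,1]$, that is at least $-2\gamma$ on $[-1,1]^n$. By sorting the $\omega_i$ and using Eq.~(\ref{eq:splice}), we write each such function as a convex combination of at most $n+1$ cuts. Carath\'eodory's theorem reduces the total to $n+2$ cuts. Their base points form $\mathcal Z$, and (a) holds.

To bound the cost, consider any initial sequence of updates. The last linear program solved in this sequence gave a point $x^*\in[-1,1]^n$ with $\hat H(x^*)<-\gamma$. If none was solved, take $x^*=0$. As a maximum of cuts, $\hat H$ is $1$-Lipschitz in the maximum norm. So every $x\in x^*+\{\pm\gamma/2\}^n$ has $H(x)\le-\gamma/2$ for all the functions $H$ used so far. By Lemmas~\ref{lem:violated} and~\ref{lem:witness}, every update in the sequence used a witness for all these $x$. Initially $\Psi_k(x)\le2\sqrt h$. Averaging over $x$ and applying Lemma~\ref{lem:potential} and Eq.~(\ref{eq:weights}), we get
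\[
\sum_{\text{updates}}w_{j^*}\le\frac{2hn}{\eta^2\beta}\Big(2\sqrt h+h\log\frac{4h}\gamma\Big)=O\Big(nh^{36}\log\frac h\gamma\Big).
\]
This also bounds the number of iterations. By Lemma~\ref{lem:frame}(c), an update changes the required lookups only at nodes of $T_{j^*}$. The number of lookups is thus at most $(1+2h^2)(n+\sum w_{j^*})$.
\end{proof}

From now on we replace $F$ by $F(R\,\cdot)/(LR)$, so that $L=R=1$ and $\varepsilon\in(0,1)$.

\begin{theorem}\label{thm:certify}
Let $F$ be convex and $1$-Lipschitz, and fix any tree of height at most $h$. There is an explicit $\theta\in(0,1)$, depending only on $n,h,\varepsilon,\delta$, with $\log(1/\theta)=O(h\log\frac{nh}{\varepsilon\delta})$ and the following property. A polynomial-time procedure with $O(nh^{39}\log\frac{nh}{\varepsilon\delta})$ evaluations returns, with probability at least $1-\delta$, either an $\varepsilon$-solution or a point $z$ with $\|z\|_\infty\le20h^3$ and $|F(z)-\tilde F(z)|>\theta$. It reports which of the two it found.
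\end{theorem}
\begin{proof}
Set
\[
\gamma=\frac{\varepsilon}{8nh},\quad r=\frac{\varepsilon}{24\sqrt n},\quad \nu=\frac{\varepsilon}{3456n^3h^3},\quad s=\frac{\delta r\nu}{4nh(40h^3/r)^h},\quad \theta=ns\nu .
\]
Shift the grid $r\mathbb Z^n$ by a uniform point of $[0,r]^n$, and let $[z]$ denote coordinatewise rounding to the shifted grid. For each $j$, the points $[z]$ with $z\in\mathcal B$ have at most $(40h^3/r)^h$ possible grid indices on $P_j$. By Lemma~\ref{lem:flat}(a), with probability at least $1-\delta/2$ all these restrictions are $(s,\nu)$-flat for their convex functions $F_j$. Assume this event.

Define $\tilde g(z)=\nabla_s\tilde F([z])$. This field is tree-additive, $\|\tilde g\|_1\le2nh$, and a lookup costs at most $2h$ evaluations. Applying Lemma~\ref{lem:flat}(b) to the terms of Eq.~(\ref{eq:model}) gives
\begin{equation}\label{eq:modelflat}
\big|\tilde F([z]+se)-\tilde F([z])-s\ip{\tilde g(z)}{e}\big|\le2\theta\qquad(z\in\mathcal B,\ \|e\|_1\le1).
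\end{equation}
Run Algorithm~\ref{alg:inner} on $g=\tilde g/(2nh)$. For each $z\in\mathcal Z$, draw $\lceil4\log(2(n+5)/\delta)\rceil$ independent uniform vectors $e\in\{\pm1/n\}^n$ and test whether
\[
F([z]+se)-F([z])-s\ip{\tilde g(z)}{e}\le4\theta .
\]
If a test fails, Eq.~(\ref{eq:modelflat}) shows that $|F-\tilde F|>\theta$ at $[z]$ or at $[z]+se$. We find such a point with $O(n)$ further evaluations and return it. If all tests pass, we return the best point of $\mathcal Z$.

Fix a subgradient $g_z\in\partial F([z])$. If $\|g_z-\tilde g(z)\|_\infty>4n^2\nu$, then by symmetry $\ip{g_z-\tilde g(z)}{e}>4n\nu$ with probability at least $1/4$, and the test then fails by convexity. So, except with probability $\delta/2$, passing all tests implies $\|g_z-\tilde g(z)\|_\infty\le4n^2\nu$ for all $z\in\mathcal Z$. In that case, for $z\in\mathcal Z$ and $x\in\mathcal B$,
\[
2nh\,\ell_z(x)\le F(x)-F(z)+2\|[z]-z\|+4n^2\nu\cdot36nh^3\le F(x)-F(z)+\varepsilon/12 .
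\]
Since $2nh\gamma=\varepsilon/4$, summing around a cycle excludes case (b) of Theorem~\ref{thm:core}. Case (a) gives $\min_{\mathcal Z}F\le F(x)+\varepsilon/2+\varepsilon/12$ for every $x$ in the unit ball.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Here $\tilde F=F$, so the second outcome of Theorem~\ref{thm:certify} is impossible.
\end{proof}

For problem~(\ref{eq:problem}), let $\mathcal R_l$ be the row space of $[A^{2^l-1}B,\dots,AB,B]$. This matrix maps the inputs on any interval of length $2^l$ to their contribution to the state at its end. We have $\dim\mathcal R_l\le m$.

\begin{theorem}\label{thm:discover}
Let $F$ be convex, $1$-Lipschitz and of the form~(\ref{eq:problem}), and use the tree of Section~\ref{sec:model}. Suppose that we are given $z$ with $\|z\|\le Z$ and $|F(z)-\tilde F(z)|>\theta$, where $\theta<1\le Z$. Put $\chi=\delta\theta/(16KZ)$, and let $0<\alpha\le\chi/2$. With $O(n+\log(1/\chi))$ rollouts one can find a level $l$ and a vector $\varrho\in\R^{2^ld}$ such that, with probability at least $1-\delta$,
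\[
\|\varrho\|\le3,\qquad \dist(\varrho,\mathcal R_l)\le\alpha,\qquad \dist(\varrho,\mathrm{span}\,\mathcal L_l)\ge\chi .
\]
\end{theorem}
\begin{proof}
\emph{Locating the error.} Let $z_J$ be the projection of $z$ onto $\mathcal S_J$, and let $z^J$ be its projection onto $\bigoplus_{I\supseteq J}\mathcal W_I$. For $J$ with earlier half $J_1$ and later half $J_2$, put
\[
\Delta_J=F(z^J+z_{J_1}+z_{J_2})-F(z^J+z_{J_1})-F(z^J+z_{J_2})+F(z^J).
\]
Let $J^+$ be the parent interval of $J$, with $z^{J^+}=0$ for the full interval. Put $\Omega_J=F(z^{J^+}+z_J)-F(z^{J^+})$. Since $z^{J^+}+z_J=z^J+z_{J_1}+z_{J_2}$, we have
\[
\Omega_J=F(z^J)-F(z^{J^+})+\Omega_{J_1}+\Omega_{J_2}+\Delta_J,
\]
where the last three terms are absent if $|J|=1$. Eq.~(\ref{eq:model}) telescopes along each chain to $\tilde F(z)=F(0)+\sum_J[F(z^J)-F(z^{J^+})]$. Therefore
\begin{equation}\label{eq:defect}
F(z)-\tilde F(z)=\sum\nolimits_{|J|>1}\Delta_J .
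\end{equation}
With $4K$ rollouts we find $J$ such that $|\Delta_J|\ge\Delta:=\theta/K$. Let $2^l=|J_1|$ and $v=z_{J_1}$. Then $v\perp\mathcal L_l$ and $\|v\|\le Z$. For inputs $\xi$ supported on $J_1$, define
\[
G_1(\xi)=F(z^J+z_{J_2}+\xi),\qquad G_2(\xi)=F(z^J+\xi),\qquad G=G_1-G_2 .
\]
The stage costs up to the end of $J_1$ cancel in $G$. Later costs depend on $\xi$ only through the state at the end of $J_1$. Hence
\begin{equation}\label{eq:invariant}
G(\xi+e)=G(\xi)\quad\text{for all }e\perp\mathcal R_l,\qquad\text{and}\qquad G(v)-G(0)=\Delta_J .
\end{equation}
After exchanging $G_1$ and $G_2$ if needed, $G(v)-G(0)\ge\Delta$.

\emph{Finding a point of positive slope.} Put $\sigma=\delta\Delta/8=2Z\chi$, and let $Q$ be the least power of two with $Q\ge512Z^2/(\delta\sigma\Delta)$. Draw $\xi_0$ uniformly from $[0,r]^{2^ld}$ with $r=\Delta/(8\sqrt n)$, and put $\xi_i=\xi_0+iv/Q$. As $G$ is $2$-Lipschitz, $G(\xi_Q)-G(\xi_0)\ge\Delta/2$.

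Bisect this segment $\log_2Q$ times. Each time, choose a half with probability proportional to the positive part of the increment of $G$ over it. That probability is at most the positive part of the half's increment divided by the whole increment. These ratios telescope, so the final segment is $[\xi_i,\xi_{i+1}]$ with probability at most
\[
2\big(G(\xi_{i+1})-G(\xi_i)\big)_+/\Delta\le4Z/(Q\Delta).
\]
We exclude three events.
\begin{enumerate}
\item The chosen slope $Q(G(\xi_{i+1})-G(\xi_i))$ is at most $\sigma$. This has probability at most $2\sigma/\Delta=\delta/4$.
\item For $G_1$ or $G_2$, the slopes on $[\xi_{i-1},\xi_i]$ and $[\xi_i,\xi_{i+1}]$ differ by more than $\sigma/8$. The slopes of each function are nondecreasing and lie in $[-Z,Z]$. So at most $32Z/\sigma$ indices are affected, and the probability is at most $\delta/4$.
\item Some $\xi_i$ with $0\le i<Q$ is not $(s,\nu)$-flat for $G_1$ or $G_2$, where $\nu=\alpha/(2\sqrt n)$ and $s=\delta r\nu/(8nQ)$. By Lemma~\ref{lem:flat}(a), this has probability at most $\delta/2$.
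\end{enumerate}

\emph{The new vector.} Return $\varrho=\nabla_sG(\xi_i)$. Let $g_1,g_2$ be subgradients of $G_1,G_2$ at $\xi_i$. Lemma~\ref{lem:flat}(b) gives $\|\varrho-g_1+g_2\|\le\alpha$, and so $\|\varrho\|\le3$. Each of $\ip{g_1}{v}$ and $\ip{g_2}{v}$ lies between the two adjacent slopes of its function. Hence $\ip{\varrho}{v}\ge\sigma-\sigma/4-\alpha Z\ge Z\chi$. Since $v\perp\mathcal L_l$, the last claim follows. For a unit vector $e\perp\mathcal R_l$, apply Lemma~\ref{lem:flat}(b) to $e/\sqrt n$ and use Eq.~(\ref{eq:invariant}). This gives $|\ip{\varrho}{e}|\le2\nu\sqrt n=\alpha$, which is the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In every round, use $h$ from Eq.~(\ref{eq:height}), and use failure probability $\delta/(2mq+2)$ in Theorems~\ref{thm:certify} and~\ref{thm:discover}. Take $Z=20h^3\sqrt n$ and
\[
\alpha=\tfrac12\big(\chi/(3\sqrt{m+1})\big)^{m+1}.
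\]
With probability at least $1-\delta$, all calls succeed. Suppose that a list then receives $m+1$ vectors, and form the matrix with these columns. Each column is at distance at least $\chi$ from the span of the earlier ones. So the product of the $m+1$ singular values is at least $\chi^{m+1}$. On the other hand, all of them are at most $3\sqrt{m+1}$. The smallest is at most $\alpha\sqrt{m+1}$, because $\dim\mathcal R_l\le m$. This contradicts the choice of $\alpha$.

Thus the algorithm never aborts, and at most $mq$ rounds add a vector. One of the $mq+1$ rounds therefore returns an $\varepsilon$-solution. Each round uses $O(nh^{39}\log\frac{nh}{\varepsilon\delta})$ rollouts, which gives the stated bound.

For known time-varying matrices, replace the list attached to each dyadic interval $I$ by a basis of the row space of its own input-to-state map. Eq.~(\ref{eq:height}) is unchanged. The argument for Eq.~(\ref{eq:invariant}) now gives $\Delta_J=0$ for all $J$. So $F=\tilde F$ by Eq.~(\ref{eq:defect}), and Theorem~\ref{thm:tree} applies.
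\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\varphi(t)=t^2/2$ for $|t|\le2$ and $\varphi(t)=2|t|-2$ otherwise. Let $F(x)=\sum_i\varphi(x_i)-\ip{b}{x}$ with $b\sim\mathcal N(0,I/(4n))$. By Chebyshev's inequality, $\|b\|\le1$ with probability at least $0.99$. In that case $F$ satisfies both assumptions, and every $\frac1{32}$-solution lies within $1/4$ of $b$.

A rollout reveals one linear measurement of $b$. After at most $n/2$ rollouts, $b$ is conditionally Gaussian with covariance $\Pi/(4n)$, where $\Pi$ is a projection of rank $k\ge n/2$. A ball of given radius has the largest Gaussian measure when centered at the mean. So the output is within $1/4$ of $b$ with probability at most $\Pr(\chi_k^2\le k/2)\le8/k\le0.16$. With probability at least $0.83$, the instance is therefore valid and the algorithm fails.
\end{proof}

\section{Related Background}

\subsection{Black-box convex optimization}

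\citet{protasov} and \citet{lsv} minimize general convex functions with $\tilde O(n^2)$ evaluations. \citet{kerger} proves a near-quadratic lower bound for deterministic algorithms with exact values, and \citet{vempala} proves one for linear optimization with a membership oracle. Two-point methods need only $\tilde O(n(LR/\varepsilon)^2)$ evaluations \citep{duchi}, but this count is polynomial in the accuracy, as is that of CASBO \citep{lyu}.

\subsection{Partially separable objectives}

The closest result is that of \citet{dong22}, refined by \citet{ghadiri}. It counts subgradient queries to individual convex terms and allows any pattern of overlap between them. Theorem~\ref{thm:tree} needs a shallow tree, but uses only values of the sum and convexity of the sum. \citet{gt} study when the terms of a convex sum can be made locally convex. Combining perturbations of non-interacting variables is established practice in derivative-free optimization \citep{pt}. \citet{dly} use elimination trees and lazy updates to solve explicitly given linear programs of small treewidth in nearly linear time.

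\subsection{Origins of the techniques}

The update of $M_j$ is a space dilation in the sense of \citet{shor}, and the expression $\|Mx\|-\log\det M$ is the variational form of the position of \citet{lewis}. Mixing cuts with weights that depend on the comparison point is related to the kernels of \citet{bel}. Case (a) of Theorem~\ref{thm:core} is an accuracy certificate in the sense of \citet{nor}. The spaces $\mathcal W_J$ follow the orthogonal multiscale bases used for semiseparable matrices \citep{hss}. Refining a state model from counterexamples goes back to \citet{angluin}.

\end{document}
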